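# Multi-Task Linear Bandits with Adaptive Action Sets: What a Shared Representation Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ linear bandit tasks in dimension $d$, played side by side for $T$ rounds, whose parameters lie in an unknown $k$-dimensional subspace. For changing action sets, Hu et al. (2021) proved the regret bounds $\tilde O(M\sqrt{dkT}+d\sqrt{kMT})$ and $\Omega(Mk\sqrt T+d\sqrt{kMT})$ and left the gap open. We close it. When action sets may react to past outcomes, the upper bound is tight for every $k\ge2$ and every horizon. The proof constructs an environment in which all observations are exactly independent of the shared subspace, however many tasks there are. Rank one is an exception: for long horizons its minimax regret is $\tilde\Theta((M+d\sqrt M+d^{2/3}M^{5/6})\sqrt T)$. Adaptivity is essential: for arbitrary action sets fixed in advance, the minimax regret is $\tilde\Theta(Mk\sqrt T)$ once $M$ and $T$ exceed polynomials in $d$.

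## 1 Introduction

We consider a decision maker who serves many related tasks at once. A recommender operates in several markets, and a clinical trial runs at several sites. The features are high-dimensional, but the tasks often depend on them through a few common directions. The available actions also change over time, frequently in response to earlier outcomes: stock depends on past sales, and admissible treatments depend on past responses.

If the common $k$-dimensional subspace were known, each task would incur regret $\tilde O(k\sqrt T)$. One hopes that enough tasks will reveal the subspace, so that the regret per task no longer depends on $d$. For changing action sets, the best known guarantee is that of Hu et al. (2021), who showed that the minimax regret lies between
$$\Omega\big(Mk\sqrt T+d\sqrt{kMT}\big)\quad\text{and}\quad\tilde O\big(M\sqrt{dkT}+d\sqrt{kMT}\big).$$
For large $M$ these bounds differ by a factor $\sqrt{d/k}$. They disagree on whether pooling tasks can remove the ambient dimension at all.

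**Contributions.** The answer depends on the rank and on whether the action sets react to the past. Up to logarithmic factors, we prove the following rates.

| Action sets | Rank | Range | Minimax regret |
|---|---|---|---|
| adaptive | $k\ge2$ | all $T$ | $\min\{MT,\ M\sqrt{dkT}+d\sqrt{kMT}\}$ |
| adaptive | $k=1$ | $T\ge d^{12}$ | $(M+d\sqrt M+d^{2/3}M^{5/6})\sqrt T$ |
| fixed in advance | any $k$ | $M\ge d^7,\ T\ge d^{18}$ | $Mk\sqrt T$ |

The new parts are the lower bound in the first row, both bounds in the second, and the upper bound in the third. The results are statistical, and we make no claim of computational efficiency.

**Related works.** Yang et al. (2021) studied this model with stochastic contexts or a fixed ellipsoidal action set. Yang et al. (2022) attained $\tilde O(Mk\sqrt T+d\sqrt{kMT})$ for a fixed, well-conditioned action set and diverse tasks. Lin and Moothedath (2026) estimate the representation in an initial exploration phase, and Duong et al. (2026) treat sequentially arriving tasks without diversity. To our knowledge, the bounds of Hu et al. (2021) have not been improved for arbitrary changing action sets.

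For a single task, adaptively chosen covariates are known to make estimation harder (Lattimore, 2023), and adaptive finite action sets increase regret (Jin, 2026). With unrestricted action sets, however, the single-task rate is $\tilde\Theta(d\sqrt T)$ with or without adaptivity. The separation shown here concerns transfer between tasks.

Our policies reserve a separate sample for screening, as in Goldenshluger and Zeevi (2013), Bastani and Bayati (2020) and, for batches, Wang and Cheng (2020). We also use the information-theoretic analysis of Russo and Van Roy (2016), minimax duality as in Bubeck et al. (2015), and the log-determinant barrier of Foster et al. (2020).

**A toy example.** Let $k=2$ and split $\mathbb R^d$ into $d/2$ planes, one of which contains every task parameter. For each task and each plane, compute the posterior mean of the parameter on the hypothesis that this plane is the true one. Then offer only actions perpendicular to all these means. Every hypothesis predicts mean reward zero, so a $\pm1$ reward cannot favor one plane over another. Yet one direction remains available in the true plane, and an oracle profits from it. On a line no perpendicular direction remains, which is why rank one behaves differently.

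**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|_V^2=x^\top Vx$ and $\ell=\log(3dMT)$. The symbols $\lesssim,\gtrsim$ hide absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\ell$. The orthogonal projection onto a subspace $E$ is $P_E$.

## 2 Multi-Task Linear Bandits

**Reward model.** The integers $d,M,T$ and $1\le k\le\min\{d,M\}$ are known. In round $t\in[T]$ the environment reveals a nonempty compact subset $A_{t,i}$ of the unit ball of $\mathbb R^d$ for every task $i\in[M]$. The agent chooses $x_{t,i}\in A_{t,i}$ for all $i$ and then observes the rewards $y_{t,i}$.

**Technical assumptions.**

**Assumption 1 (Shared representation).** The unknown parameters $\theta_1,\dots,\theta_M$ have norm at most one and span a subspace of dimension at most $k$.

**Assumption 2 (Noise).** Given the past and the current actions, the variables $y_{t,i}-\langle x_{t,i},\theta_i\rangle$, $i\in[M]$, are independent, centered and $1$-sub-Gaussian.

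Assumption 2 covers Gaussian noise and *binary rewards*, meaning $y_{t,i}\in\{\pm1\}$ with mean $\langle x_{t,i},\theta_i\rangle$.

An *adaptive* environment consists of parameters, reward laws and a possibly randomized rule that maps past actions and rewards to action sets. An *oblivious* environment fixes an arbitrary sequence of action sets in advance.

**Oracle policy and performance metric.** The oracle knows the parameters and plays $x^*_{t,i}\in\arg\max_{x\in A_{t,i}}\langle x,\theta_i\rangle$. The regret of a policy is
$$\mathbb E\sum_{t=1}^T\sum_{i=1}^M\langle x^*_{t,i}-x_{t,i},\theta_i\rangle .$$
We denote its minimax value by $R^{\rm ad}$ for adaptive environments and by $R^{\rm ob}$ for oblivious ones.

**Masking condition.** Our main lower bound rests on the following property.

**Definition 1.** Consider an environment with binary rewards, random parameters and a hidden label $j^*$, whose action sets are functions of the observed history. It *masks* $j^*$ if, for every round $t$ and every value $j$, conditionally on the history and on $j^*=j$:

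1. the parameters $\theta_1,\dots,\theta_M$ are independent;
2. the mean of $\theta_i$ is orthogonal to $A_{t,i}$ for every $i$.

**Proposition 1.** If $j^*$ is masked, then under every policy the rewards are independent fair signs, and the whole transcript is independent of $j^*$.

*Proof.* Given the history, the current actions and $j^*=j$, the rewards of a round are independent signs with mean zero. The rules that generate action sets and actions do not involve $j$. Hence the law of the transcript is the same for every $j$. ∎

## 3 Environments that Hide the Representation

### 3.1 Masking in rank at least two

Let $N=\lfloor d/k\rfloor$, and let $x^{(j)}\in\mathbb R^k$, $j\in[N]$, be the $j$th block of $k$ coordinates of $x$. Set
$$\rho^2=\tfrac1{20}\min\{kN/T,\ 1/k\},$$
and let $\pi$ be $\mathcal N(0,\rho^2I_k)$ conditioned on the unit ball.

Draw $j^*$ uniformly from $[N]$ and $w_1,\dots,w_M$ independently from $\pi$. The parameter $\theta_i$ equals $w_i$ in block $j^*$ and is zero elsewhere. Rewards are binary. Define
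$$\pi_{t,i,j}(dw)=\pi(dw)\prod_{s<t}\big(1+y_{s,i}\langle x^{(j)}_{s,i},w\rangle\big),\qquad\mu_{t,i,j}=\int w\,\pi_{t,i,j}(dw),\tag{1}$$
and offer
$$A_{t,i}=\{x:\ \|x\|\le1,\ \langle x^{(j)},\mu_{t,i,j}\rangle=0\text{ for all }j\in[N]\}.\tag{2}$$

By induction, (2) makes every $\pi_{t,i,j}$ a probability measure. The likelihood factorizes over tasks, so $\bigotimes_i\pi_{t,i,j}$ is the posterior of $(w_i)_i$ given $j^*=j$. This environment therefore masks $j^*$.

### 3.2 Erasing signs in rank one

Suppose $d_0\le d\le M\le d^4$ and $T\ge d^{12}$. Here $C_0$ is a large absolute constant, $c_0$ is a small one, and $d_0$ is large in terms of both. Set
$$q=c_0\Big(\frac dM\Big)^{1/3},\quad K=\Big\lfloor\frac1{2q}\Big\rfloor,\quad n=\Big\lfloor\frac TK\Big\rfloor,\quad\alpha=\frac q{C_0\sqrt\ell},\quad\varepsilon=\alpha\sqrt{\frac d{5n}}.$$
Then $n\ge d^2$ and $\varepsilon\le1/2$.

Let $\theta_i=\varepsilon s_ib$, where $b$ is uniform on the unit sphere and the $s_i$ are independent fair signs. Rewards are binary. Time is divided into $K$ epochs of $n$ rounds. Every task starts *live* and may later be *retired*. Retired tasks receive the set $\{0\}$, as do all tasks after round $Kn$.

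**Within an epoch.** Let $V$ be the sum of $xx^\top$ over the actions that the task has played so far in this epoch. A live task is offered the unit ball of $E_{t,i}$, the span of the eigenvectors of $V$ with eigenvalue at most $4n/d$.

**At the end of an epoch.** With products over the rounds of this epoch, let
$$L_\pm=\prod_t\big(1\pm\varepsilon y_{t,i}\langle x_{t,i},b\rangle\big),\qquad m=\frac{L_+-L_-}{L_++L_-}.$$
The task stays live with probability
$$\min\Big\{1,\ \frac{1-q}{1+s_im}\Big\}.\tag{3}$$
This is a rejection sampling step. When $|m|\le q$, survival cancels exactly what the epoch revealed about $s_i$.

## 4 Policies with a Separate Screening Sample

### 4.1 Reduction to a screened game

Let $\xi=(3dMT)^{-3}$, and fix three $\xi$-nets:

- $\mathcal X\ni0$, for the unit ball of $\mathbb R^d$;
- $\mathcal B$, for the $d\times k$ matrices with orthonormal columns, in operator norm;
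- $\mathcal W$, for the ball of radius $1/2$ in $\mathbb R^k$.

An element $\Theta=(B,w_1,\dots,w_M)$ of $\mathcal F=\mathcal B\times\mathcal W^M$ represents the parameters $\theta_i=Bw_i$. By the volume bound, we may take
$$\log|\mathcal B|\lesssim dk\ell,\qquad\log|\mathcal F|\lesssim(d+M)k\ell.$$

In the *finite game*, $\Theta\in\mathcal F$, the action sets are subsets of $\mathcal X$, and rewards are binary. In the *screened game*, the environment must also announce in each round a set $H_t\subseteq\mathcal F$ that contains $\Theta$ and satisfies
$$|\langle x,\theta_i'-\theta_i''\rangle|\le\kappa:=M^{-1/2}\quad\text{for all }\Theta',\Theta''\in H_t,\ i\in[M],\ x\in A_{t,i}.\tag{4}$$
In the oblivious screened game, the sets $H_t$ are also fixed in advance.

**Lemma 1.** The following hold in both the adaptive and the oblivious case.

(a) Worst-case regret $R$ in the finite game yields worst-case regret $O(\sqrt\ell\,(R+1))$ in the original problem.

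(b) Worst-case regret $R$ in the screened game yields worst-case regret $R+O(d^2M^2\ell^2)$ in the finite game.

For rank one, we analyze Thompson sampling in the screened game and apply the minimax theorem. The oblivious case uses the following policy.

### 4.2 A three-step policy for oblivious action sets

The policy runs in phases and maintains a candidate set $\mathcal B'$, initially $\mathcal B$. Each task has a table of rows in $\mathbb R^d$ with scalar responses. At the start of a phase, the table is reset to the rows $\kappa e_1,\dots,\kappa e_d$ with response $0$.

Let $X_i$ be the matrix of rows of task $i$, let $V_i=X_i^\top X_i$, and let $Y$ stack all responses. In round $t$, fix an element $\Theta'\in H_t$ by a deterministic rule and call $\langle x,\theta'_i\rangle$ the *imputed response* of $x\in A_{t,i}$. The parameters $\tau,\gamma,\lambda$ are chosen in Supplement D.

**Step 1: Screen out subspaces.** While some $x\in A_{t,i}$ has $\|x\|_{V_i^{-1}}>1$, add it to table $i$ with its imputed response.

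Let $Q_B$ be block diagonal with blocks $P_{\operatorname{col}(X_i)}-P_{\operatorname{col}(X_iB)}$. Compute
$$D(B)=\|Q_BY\|^2-\sum_{\text{observed rows }r}(Q_B)_{rr}(1-h_r^2).$$
Observed rows are those added in Step 3, and $h_r$ is the imputed response of row $r$ in the round when it was added.

A candidate *passes* if $D(B)\le\tau$. If fewer than half of $\mathcal B'$ pass, keep only those that pass and repeat Step 1 in a new phase. If no candidate remains, play arbitrarily from then on.

**Step 2: Allocate.** Let $\hat\theta_i$ be the average of $\theta_i'$ over $\Theta'\in H_1\cap\dots\cap H_t$ with weights
$$\omega_t(\Theta')=\exp\Big(-\frac14\sum_{\text{training rounds }s<t}\ \sum_{i'}\big(y_{s,i'}-\langle x_{s,i'},\theta'_{i'}\rangle\big)^2\Big).$$
Let $\Pi_B$ project onto $\operatorname{span}(B,\hat\theta_i)$. Independently for each task, draw $x_{t,i}$ from a distribution $p$ on $A_{t,i}$ that maximizes
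$$\mathbb E_p\big[\langle x,\hat\theta_i\rangle+\lambda\|x\|^2_{V_i^{-1}}\big]+\frac1{\gamma|\mathcal B'|}\sum_{B\in\mathcal B'}\log\det\mathbb E_p[\Pi_Bxx^\top\Pi_B].\tag{5}$$
Each determinant is taken on the span of $\Pi_BA_{t,i}$.

**Step 3: Route the data.** Toss a fair coin. On heads, add each $(x_{t,i},y_{t,i})$ to table $i$. On tails, declare $t$ a training round.

Within a phase, the rewards in the tables affect only when the phase ends. They never affect which rows are added.

## 5 Regret Analysis

**Theorem 1 (Rank at least two).** For $2\le k\le\min\{d,M\}$ and all $T\ge1$,
$$R^{\rm ad}\ge\frac M{50}\min\{T,\sqrt{dkT}\}.$$
Moreover,
$$R^{\rm ad}=\tilde\Theta\big(\min\{MT,\ M\sqrt{dkT}+d\sqrt{kMT}\}\big).$$

**Theorem 2 (Rank one).** For $k=1$, all $M\ge1$ and $T\ge d^{12}$,
$$R^{\rm ad}=\tilde\Theta\big((M+d\sqrt M+d^{2/3}M^{5/6})\sqrt T\big).$$

**Theorem 3 (Oblivious action sets).** For $1\le k\le d$, $M\ge d^7$ and $T\ge d^{18}$,
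$$R^{\rm ob}=\tilde\Theta(Mk\sqrt T).$$

We outline the three arguments here. Complete proofs are in the Supplement.

**1. Rank at least two.** By Proposition 1, the agent earns zero in expectation and puts on average at most a $1/N$ share of its squared action norm in the true block. The posterior of each $w_i$ therefore keeps most of its variance. The constraint (2) removes only one of its $k$ directions, so the oracle earns order $\rho\sqrt k$ per step.

**2. Rank one.** Given the direction $b$, the posterior mean of a task's coefficient is a scalar martingale. While it is more than $\alpha$ posterior standard deviations from zero, the task is informative about $b$, which has entropy $\tilde O(d)$. While it is closer to zero, the task can gather only $\tilde O(\alpha)$ information in total. The resulting regret term is $\sqrt{dMT(d/\alpha^2+M\alpha)}$, minimized at $\alpha\asymp(d/M)^{1/3}$. The retirement rule (3) shows that this balance is unavoidable.

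**3. Oblivious action sets.** Within a phase, the tables form a fixed design. The statistic $D(B)$ then estimates the total misfit of $B$ to within $\tilde O(d\sqrt{kM})$, which vanishes per task as $M$ grows. Every completed phase halves the candidate set.

## 6 Discussion and Conclusions

With adaptive action sets and $k\ge2$, no number of tasks removes the factor $\sqrt d$ from the regret per task. The hard instance has only $\lfloor d/k\rfloor$ candidate subspaces, all spanned by coordinates, so the lower bound also applies to tasks with a common sparse support. In rank one, about $d^4$ tasks are necessary and sufficient to reach the known-subspace rate at long horizons.

Several questions remain. We have not optimized the polynomial thresholds in Theorems 2 and 3, and we do not determine the oblivious rate for intermediate $M$. Our new lower bounds use binary rewards. Under Gaussian noise of known variance, second moments carry additional information, and the rate may differ when $M$ is very large compared with $T$.

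## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Bastani, H. and Bayati, M. (2020). Online decision making with high-dimensional covariates. *Operations Research*, 68(1).
- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22(4).
- Bubeck, S., Dekel, O., Koren, T., and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- Duong, T., Wang, Z., and Zhang, C. (2026). Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637.
- Foster, D. J., Gentile, C., Mohri, M., and Zimmert, J. (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
- Goldenshluger, A. and Zeevi, A. (2013). A linear response bandit problem. *Stochastic Systems*, 3(1).
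- Hu, J., Chen, X., Jin, C., Li, L., and Wang, L. (2021). Near-optimal representation learning for linear bandits and linear RL. *ICML*.
- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Lin, J. and Moothedath, S. (2026). RepUCB: Representation learning-based UCB for heterogeneous multi-task linear bandits. arXiv:2604.00531.
- Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18.
- Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*, 17.
- Wang, C.-H. and Cheng, G. (2020). Online batch decision-making with high-dimensional covariates. *AISTATS*.
- Yang, J., Hu, W., Lee, J. D., and Du, S. S. (2021). Impact of representation learning in linear bandits. *ICLR*.
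- Yang, J., Lei, Q., Lee, J. D., and Du, S. S. (2022). Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664.

---

# Supplement

## A Proof of Key Lemmas

We use four standard results.

**(F1)** A density proportional to $e^{-\|w\|^2/(2\rho^2)}$ times a log-concave function has covariance at most $\rho^2I$ (Brascamp and Lieb, 1976).

**(F2)** Suppose $\|\theta\|\le1$ and at most $T$ actions are chosen adaptively from the unit ball, with $1$-sub-Gaussian noise. Let $\tilde\theta$ be the ridge estimate with Gram matrix $V=I+\sum xx^\top$. With probability at least $1-\delta$, at all times, $\|\tilde\theta-\theta\|_V\le1+\sqrt{d\log(1+T)+2\log(1/\delta)}$ (Abbasi-Yadkori et al., 2011).

**(F3)** If $V_{s+1}\succeq V_s+x_sx_s^\top$ and $\|x_s\|_{V_s^{-1}}\le1$, then $\sum_{s\le n}\|x_s\|^2_{V_s^{-1}}\le2\log(\det V_{n+1}/\det V_1)$ (Abbasi-Yadkori et al., 2011).

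**(F4)** Let $\eta$ have independent centered entries bounded by $2$, and let $Q$ be an orthogonal projection of rank at most $n$. With probability at least $1-2e^{-u}$, $|\eta^\top Q\eta-\mathbb E\eta^\top Q\eta|\lesssim\sqrt{nu}+u$ (Rudelson and Vershynin, 2013).

### A.1 Proof of Lemma 1

(a) Take $L=C\sqrt\ell\ge2$ large enough that clipping a reward to $[-L,L]$ changes its mean by at most $\xi$. Give the finite-game policy the action sets rounded to $\mathcal X$, and play a preimage of its choice. Return to it a random sign whose mean is the clipped reward divided by $L$.

Some $\Theta\in\mathcal F$ approximates every $\theta_i/L$ within $2\xi$. Given the past and the actions, the returned signs are independent, with means within $4\xi$ of those prescribed by $\Theta$.

Consider the finite-game environment with parameter $\Theta$ that draws the rounded sets from their conditional law given the simulated history. It is oblivious if the original environment is. Its transcript is within total variation $2MT\xi$ of the simulated one, which changes the regret by at most $2(MT)^2\xi\le1$. Finally, the original regret of each step is at most $L$ times the simulated regret plus $6L\xi$.

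(b) For each task, maintain a ridge estimate $\tilde\theta_i$ and Gram matrix $\tilde V_i$ from its *forced* steps only. Let $\beta\lesssim\sqrt{d\ell}$ be the radius in (F2) for $\delta=1/(M^2T)$, and announce
$$H_t=\{\Theta'\in\mathcal F:\ \|\theta'_i-\tilde\theta_i\|_{\tilde V_i}\le\beta\text{ for all }i\}.$$

Step $(t,i)$ is forced if some $x\in A_{t,i}$ has $\|x\|_{\tilde V_i^{-1}}>\kappa/(2\beta)$. In that case play the first such $x$, and show the screened-game policy the set $\{0\}$ and a fair sign. Otherwise pass the set to the policy and follow its choice. The sets shown satisfy (4).

By (F3), each task has $O(d\ell\beta^2/\kappa^2)=O(d^2M\ell^2)$ forced steps, each costing at most one. Except with probability $1/(MT)$, we have $\Theta\in H_t$ throughout. Until this fails, the simulation agrees with a legal screened environment, namely the one that switches to $A_{t,i}=\{0\}$ and $H_t=\mathcal F$ at the first failure. The bound follows.

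In the oblivious case the forced steps and their actions are deterministic. Their rewards can be drawn in advance, so the simulated environment is a mixture of oblivious ones. ∎

### A.2 The known lower bounds

We include the standard argument in order to cover all horizons.

**Lemma 2.** $R^{\rm ad}\ge R^{\rm ob}\gtrsim\min\{MT,\ Mk\sqrt T+d\sqrt{kMT}\}$.

*Proof.* Let a group of tasks with $n$ pulls in total share one parameter, uniform on $\{\pm\Delta\}^r$ in the first $r$ coordinates and independent of other groups. Take $\Delta=\min\{\frac12\sqrt{r/n},r^{-1/2}\}$, the action set $\{\pm r^{-1/2}\}^r$, and standard Gaussian noise.

Flipping one coordinate gives KL divergence at most $2n\Delta^2/r\le1/2$. By Pinsker's inequality, each coordinate of each action has the wrong sign with probability at least $1/4$, at cost $2\Delta/\sqrt r$. The group's regret is therefore at least $\frac14\min\{r\sqrt n,n\}$.

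Apply this to $M$ groups with $(r,n)=(k,T)$, and to $k$ groups with $(r,n)=(d,T\lfloor M/k\rfloor)$. Leftover tasks get parameter zero. ∎

## B Proof of Theorem 1

### B.1 Lower bound

Use the environment of Section 3.1 and fix a task $i$. Write $w=w_i$ and $u_t=x_{t,i}^{(j^*)}$. Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $\pi_{t,i,j^*}$.

By Proposition 1, the agent's expected reward is zero. Also $x_{t,i}$ is independent of $j^*$, so $\mathbb E\|u_t\|^2\le1/N$. By (2), the oracle's mean reward is $Z_t=\|P_{\mu_t^\perp}w\|$. It remains to bound $\mathbb EZ_t$ from below.

*The posterior mean stays small.* Each factor in (1) is log-concave on the unit ball, so (F1) gives $\Sigma_t\preceq\rho^2I$. Since $\langle u_t,\mu_t\rangle=0$, equation (1) gives
$$\mu_{t+1}=\mu_t+y_{t,i}\Sigma_tu_t,\qquad\mu_1=0.$$
The reward is a fair sign given the past, the actions and $j^*$. Hence
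$$\mathbb E\|\mu_t\|^2=\sum_{s<t}\mathbb E\|\Sigma_su_s\|^2\le\rho^4T/N\le k\rho^2/20.$$

*Prior moments.* Let $G\sim\mathcal N(0,\rho^2I_k)$. Since $k\ge2$,
$$\mathbb E\|w\|^4\le\mathbb E\|G\|^4=k(k+2)\rho^4\le2k^2\rho^4.$$
Since $k\rho^2\le1/20$,
$$\mathbb E\|w\|^2\ge\mathbb E\big[\|G\|^2\mathbf 1\{\|G\|\le1\}\big]\ge\mathbb E\|G\|^2-\mathbb E\|G\|^4\ge0.9k\rho^2.$$

*The oracle's reward.* Projecting out one direction removes at most $\rho^2\le k\rho^2/2$ of the posterior variance. Therefore
$$\mathbb EZ_t^2\ge\mathbb E\operatorname{tr}\Sigma_t-\rho^2=\mathbb E\|w\|^2-\mathbb E\|\mu_t\|^2-\rho^2\ge k\rho^2/3.$$
Hölder's inequality and $N\ge d/(2k)$ now give
$$\mathbb EZ_t\ge\frac{(\mathbb EZ_t^2)^{3/2}}{(\mathbb EZ_t^4)^{1/2}}\ge\frac{\rho\sqrt k}{\sqrt{54}}\ge\frac1{50}\min\Big\{1,\sqrt{\frac{dk}T}\Big\}.$$
Summing over $t$ and $i$ proves the first claim. Lemma 2 supplies the term $d\sqrt{kMT}$.

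### B.2 Upper bound

This bound is due to Hu et al. (2021). We recall the argument to confirm that it allows adaptive action sets. By Lemma 1(a), we may work in the finite game.

For fixed $\Theta'$, write $\delta=\langle x,\theta'_i-\theta_i\rangle$ for the prediction error and $\eta$ for the noise at a step. The process $\exp\sum(\delta\eta/2-\delta^2/8)$ is a supermartingale. The least-squares fit over $\mathcal F$ satisfies $\sum\delta^2\le2\sum\delta\eta$. By Ville's inequality and a union bound, with probability at least $1-1/(MT)$ this fit has
$$\sum\delta^2\le\beta^2:=8\log(MT|\mathcal F|)$$
in every round.

Among all $\Theta'$ within empirical distance $\beta$ of the fit, choose one with the largest total optimal reward in the current round, and play its optimal actions. With $V_{t,i}=I+\sum_{s<t}x_{s,i}x_{s,i}^\top$, we have $\sum_i\|\theta'_i-\theta_i\|^2_{V_{t,i}}\le4\beta^2+M$. By optimism, Cauchy–Schwarz and (F3), the regret on this event is at most
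$$\sqrt{4\beta^2+M}\,\sum_t\Big(\sum_i\|x_{t,i}\|^2_{V_{t,i}^{-1}}\Big)^{1/2}\lesssim\ell\sqrt{(d+M)k\cdot dMT}.$$
The trivial bound $2MT$ completes the proof. ∎

## C Proof of Theorem 2

### C.1 Lower bound

The term $d^{2/3}M^{5/6}$ is $O(M+d\sqrt M)$ unless $d_0\le d\le M\le d^4$. By Lemma 2, it suffices to treat that range. Use the environment of Section 3.2.

**Step 1: No direction is played often.** The quantity $\|(V-\frac{4n}dI)_+\|_F^2$ is the squared Frobenius distance from $V$ to the set $\{X\preceq\frac{4n}dI\}$. Every offered $x$ lies in the kernel of $(V-\frac{4n}dI)_+$. Adding $xx^\top$ therefore increases this squared distance by at most $\|x\|^4\le1$.

Hence $\|V\|\le4n/d+\sqrt n\le5n/d$ throughout an epoch. With $a_t=\varepsilon\langle x_{t,i},b\rangle$, every task and epoch satisfy
$$\sum_ta_t^2\le\alpha^2,\qquad\sum_t|a_t|\le\varepsilon n\sqrt{5/d}.\tag{6}$$
Also $\operatorname{tr}V\le n$, so $E_{t,i}$ has codimension at most $d/4$.

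**Step 2: Retirement simulates fresh signs.** Let $\mathbb P$ be the joint law of $b$ and the transcript, including retirements. Define a second law $\mathbb P_1$ by redrawing each $s_i$ at the start of every epoch and retiring tasks by independent coins of probability $q$. Let $\mathcal E$ be the event that $|m|\le q$ at the end of every epoch of every live task.

We claim that $\mathbb P$ and $\mathbb P_1$ agree on $\mathcal E$. Put $\bar L=(L_++L_-)/2$, so that $L_{s}=\bar L(1+sm)$. On $\mathcal E$, rule (3) gives the following likelihood factors.

- An epoch followed by survival contributes $(1-q)\bar L$, whatever $s_i$ is.
- An epoch followed by retirement contributes $\bar L(q+s_im)$.

Each task retires at most once, so averaging over $s_i$ turns the second factor into $q\bar L$. These are exactly the factors under $\mathbb P_1$, and the policy's factors are the same under both laws.

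Next we bound $\mathbb P_1(\mathcal E^c)$. Under $\mathbb P_1$, given $b$ and the past, the current signs are independent across tasks. Their means are
$$m_t=\tanh\Big(\sum_{u<t}y_{u,i}\operatorname{artanh}a_u\Big),$$
where the sum runs over the current epoch. We have $|\operatorname{artanh}a_u|\le2|a_u|$. By (6), given the sign, the sum has total drift at most $2\alpha^2\le2\alpha$ and a martingale part with variance proxy at most $4\alpha^2$. The maximal Azuma–Hoeffding inequality gives
$$\mathbb P_1\big(\max_t|m_t|>2\alpha+z\big)\le2e^{-z^2/(8\alpha^2)},\tag{7}$$
where the maximum includes the end of the epoch. For large $C_0$, a union bound gives $\mathbb P_1(\mathcal E^c)\le1/8$.

**Step 3: Little is learned about $b$.** Obtain $\mathbb P_0$ from $\mathbb P_1$ by making all rewards fair signs. A sign of mean $z$ has KL divergence at most $z^2$ from a fair sign. By the chain rule, (6) and (7),
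$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\mathbb E_1\sum_{t,i}m_t^2a_t^2\lesssim MK\alpha^4\le c_0^3d.$$

Under $\mathbb P_0$, the vector $b$ is independent of $E=E_{t,i}$. Write $b=G/\|G\|$ for a standard Gaussian $G$. Markov's inequality gives
$$\mathbb P_0\big(\|P_Eb\|<\tfrac12\big)\le\mathbb E\exp\frac{\|P_{E^\perp}G\|^2-3\|P_EG\|^2}4\le2^{d/8}(5/2)^{-3d/8}\le e^{-d/4}.$$
For every event $\mathcal A$, data processing gives
$$\mathbb P_1(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(\mathcal A))}.$$
For small $c_0$ and large $d_0$, the event that task $i$ is live at time $t$ and $\|P_{E_{t,i}}b\|<1/2$ thus has $\mathbb P_1$-probability at most $1/8$.

**Step 4: Regret.** Under $\mathbb P_1$, a task is live at any $t\le Kn$ with probability at least $(1-q)^K\ge1/2$. By Steps 2 and 3, with $\mathbb P$-probability at least $1/4$ the task is live and the oracle's mean reward $\varepsilon\|P_{E_{t,i}}b\|$ is at least $\varepsilon/2$. The agent's reward is bounded by (6). The regret is therefore at least
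$$\varepsilon MKn\big(\tfrac18-\sqrt{5/d}\big)\gtrsim\varepsilon MT\gtrsim M\sqrt{qdT/\ell}\gtrsim d^{2/3}M^{5/6}\sqrt{T/\ell}.$$

### C.2 Upper bound

In the screened game, both players have finitely many deterministic strategies. By von Neumann's minimax theorem, it suffices to bound the Bayes regret under an arbitrary prior on environments.

Write $\theta_i=w_ib$ with $b\in\mathcal B$. Let $\mathcal H_t$ be the history, including the announcements of round $t$, and let $\mathbb E_t$ denote expectation given $\mathcal H_t$. Thompson sampling draws $x_{t,i}$ from the conditional law of $x^*_{t,i}$ using fresh randomness. Suppressing the indices $(t,i)$, define
$$\mu=\mathbb E_t\theta,\quad\Lambda=\mathbb E_t[x^*x^{*\top}],\quad m=\mathbb E[w\mid\mathcal H_t,b],\quad\sigma^2=\operatorname{Var}(w\mid\mathcal H_t,b).$$

**Lemma 3 (Information).**
$$\mathbb E\sum_{t,i}\|mb-\mu\|_\Lambda^2\le4\log|\mathcal B|,\qquad\mathbb E\sum_{t,i}\|\theta-\mu\|_\Lambda^2\le4\log|\mathcal F|.$$

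*Proof.* Condition on $\mathcal H_t$ and the current actions. By (4), the vector of mean rewards is within Euclidean distance $\kappa\sqrt M=1$ of its expectation. By Hoeffding's lemma, the reward vector $y$ satisfies $\mathbb Ee^{\langle a,y-\mathbb Ey\rangle}\le e^{\|a\|^2}$ for all $a\in\mathbb R^M$.

For $U=b$ or $U=\Theta$, the Donsker–Varadhan formula then gives
$$I(U;y)\ge\tfrac14\,\mathbb E\big\|\mathbb E[y\mid U]-\mathbb Ey\big\|^2.$$
Average over the actions, whose second-moment matrices are the $\Lambda$'s, and sum over $t$. By the chain rule, the information terms total at most the entropy of $U$. ∎

The next lemma is a discrete form of the local-time bound given by Tanaka's formula.

**Lemma 4 (Time near zero).** For $\kappa\le\alpha\le1$ and each task,
$$\mathbb E\sum_t\sigma^2\|b\|_\Lambda^2\,\mathbf 1\{|m|\le\alpha\sigma\}\lesssim\alpha\ell.$$

*Proof.* Put $a=\langle x_{t,i},b\rangle$, so that $\mathbb E[a^2\mid\mathcal H_t,b]=\|b\|_\Lambda^2$. By (4), $\sigma|a|\le\kappa\le\alpha$.

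Consider the Doob martingale of $w$ in the filtration that reveals $b$ first, and then in each round reveals the announcements, the actions, $y_{t,i}$, and the other rewards, in that order. When $y=y_{t,i}$ is revealed, Bayes' rule moves the martingale from $m$ by
$$\Delta=\frac{y\sigma^2a}{1+yma}.$$
Since $|ma|\le1/2$, we have $|\Delta|\le2\alpha\sigma$. The conditional second moment of $\Delta$ is $\sigma^4a^2/(1-m^2a^2)\ge\sigma^4a^2$.

Fix a scale $s>0$. Let $\psi$ equal $z^2/2$ for $|z|\le3\alpha s$, continued by its tangent lines outside this interval. It is convex and $3\alpha s$-Lipschitz, so $\psi$ of the martingale has nonnegative drift at every step. If $s/2<\sigma\le s$ and $|m|\le\alpha\sigma$, then both $m$ and $m+\Delta$ lie in the quadratic region. The drift of that step is then at least $s^2\sigma^2a^2/8$.

Start from the first round in which $\sigma\le s$. Conditionally on that time, the total remaining expected drift is at most
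$$\mathbb E[\psi(w)-\psi(m)]\le3\alpha s\,\mathbb E|w-m|\le3\alpha s^2.$$
Thus the rounds with $s/2<\sigma\le s$ contribute at most $24\alpha$ to the sum in the lemma.

Sum over the $O(\ell)$ dyadic scales between $1/(MT)$ and $1$. Smaller values of $\sigma$ contribute at most $T/(MT)^2\le\alpha$. ∎

**Decoupling.** Let $(x^*,v)$ be jointly distributed, with $v$ in a fixed subspace of dimension $r$, and let $\Lambda=\mathbb E[x^*x^{*\top}]$. Then
$$\mathbb E|\langle x^*,v\rangle|\le\sqrt{r\,\mathbb E\|v\|_\Lambda^2}.\tag{8}$$
To see this, project $x^*$ onto the subspace, let $\Lambda_0$ be the second-moment matrix of the projection $x_0$, and apply Cauchy–Schwarz with $\mathbb E\|x_0\|^2_{\Lambda_0^+}\le r$.

**Regret decomposition.** The conditional regret of a Thompson sampling step is $\mathbb E_t\langle x^*,\theta-\mu\rangle$. Split $\theta-\mu=v+e$, where
$$(v,e)=\begin{cases}\big((\tfrac wm-1)\mu,\ \tfrac wm(mb-\mu)\big)&\text{if }|m|>\alpha\sigma,\\[2pt](0,\ \theta-\mu)&\text{otherwise.}\end{cases}$$
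Taking second moments given $b$ in the two cases yields
$$\mathbb E[\|e\|_\Lambda^2\mid\mathcal H_t,b]\le(1+\alpha^{-2})\|mb-\mu\|_\Lambda^2+\sigma^2\|b\|_\Lambda^2\mathbf 1\{|m|\le\alpha\sigma\}.$$
Lemmas 3 and 4 give $\mathbb E\sum_{t,i}\|e\|_\Lambda^2\lesssim\ell(d/\alpha^2+M\alpha)$.

Given $\mathcal H_t$, the vector $v$ lies on the fixed line spanned by $\mu$. Apply (8) to $v$ with $r=1$ and to $e$ with $r=d$, and use $\|v\|_\Lambda\le\|\theta-\mu\|_\Lambda+\|e\|_\Lambda$. By Cauchy–Schwarz over the $MT$ steps and Lemma 3, the regret is at most a constant times
$$\sqrt{MT\ell}\,\Big(\sqrt{d+M}+\sqrt{d\,(d/\alpha^2+M\alpha)}\Big).$$
Take $\alpha=\min\{1,(d/M)^{1/3}\}\ge\kappa$. Lemma 1 gives
$$R^{\rm ad}=\tilde O\big((M+d\sqrt M+d^{2/3}M^{5/6})\sqrt T+d^2M^2\big).$$

If $M\le2d^4$, then $d^2M^2\le2M\sqrt T$. For larger $M$, split the tasks into groups of size between $d^4$ and $2d^4$ and run each group separately. The total regret is then $\tilde O(M\sqrt T)$. ∎

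## D Proof of Theorem 3

The lower bound is Lemma 2. For the upper bound, split the tasks into groups, so that we may assume $d^7\le M\le2d^7$. Lemma 1(b) then adds only $\tilde O(d^2M^2)=\tilde O(M\sqrt T)$. It remains to analyze the policy of Section 4.2 in the oblivious screened game.

Let $B^*$ be the true element of $\mathcal B$. For the distribution $p$ used at step $(t,i)$, write
$$\Lambda=\mathbb E_p[xx^\top],\qquad z=\mathbb E_p\|x\|^2_{V_i^{-1}}\le1.$$

### D.1 Prediction error

Let $W_t=\sum_{\Theta'\in H_1\cap\dots\cap H_t}\omega_t(\Theta')/\omega_t(\Theta)$. Then $W_t\ge1$ and $W_1\le|\mathcal F|$.

For $\Theta'\in H_t$, put $\delta=(\langle x_{t,i},\theta'_i-\theta_i\rangle)_i$, so that $\|\delta\|\le1$ by (4). In a training round, given the actions, the ratio $\omega_t(\Theta')/\omega_t(\Theta)$ is multiplied in expectation by at most $e^{-\|\delta\|^2/8}\le1-\|\delta\|^2/16$. Each round is a training round with probability $1/2$. Jensen's inequality and telescoping of $\log W_t$ give
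$$\mathbb E\sum_{t,i}\|\hat\theta_i-\theta_i\|_\Lambda^2\le32\log|\mathcal F|.\tag{9}$$

### D.2 Size of the tables

Each imputed row at least doubles $\det V_i$. The number $n$ of imputed rows of a task in one phase thus satisfies $n\le d\log_2(1+M(T+n))$, so $n\lesssim d\ell$.

The variable $U=\mathbf 1\{\text{heads}\}\|x_{t,i}\|^2_{V_i^{-1}}$ lies in $[0,1]$ and has conditional mean $z/2$. By (F3), its sum over a phase is $O(d\ell)$. The process $\exp\sum(z/4-U)$ is a supermartingale. A union bound over tasks and time intervals shows that, with probability at least $1-1/(MT)$,
$$\sum_{t\text{ in a phase}}z\lesssim d\ell\quad\text{for every task and phase.}\tag{10}$$

### D.3 Validity of the screening step

For the current tables, define the misfit
$$J_i(B)=\min_{w\in\mathbb R^k}\|\theta_i-Bw\|_{V_i}^2,\qquad J(B)=\sum_iJ_i(B).$$
Write $Y=f+g+\eta$. Here $f$ stacks the vectors $X_i\theta_i$, the vector $g$ is the error on initial and imputed rows, and $\eta$ is the noise on observed rows. Then $J(B)=\|Q_Bf\|^2$. By (4) and D.2, $\|g\|^2\lesssim M\kappa^2d\ell=d\ell$.

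Condition on the history at the start of a phase, and consider the run in which this phase never ends. It agrees with the actual run up to the test that ends the phase. In this run, all rows and imputed responses are determined by the fixed sets, the policy's randomness and the training rewards. Given these, the entries of $\eta$ are independent and centered. This is the only place where obliviousness is used.

Expand
$$D(B)=\|Q_B(f+g)\|^2+2\langle Q_B(f+g),\eta\rangle+\big(\eta^\top Q_B\eta-\mathbb E\eta^\top Q_B\eta\big)+\sum_{\text{observed }r}(Q_B)_{rr}(h_r^2-f_r^2).$$
The projection $Q_B$ has rank at most $dM$. With probability at least $1-4e^{-u}$, the last three terms are bounded in absolute value as follows.

- The second is $O(\sqrt u\,\|Q_B(f+g)\|)$, by Hoeffding's inequality.
- The third is $O(\sqrt{dMu}+u)$, by (F4).
- The fourth is at most $\kappa dM=d\sqrt M$, by (4).

There are at most $1+\log_2|\mathcal B|\lesssim dk\ell$ phases. Take $u=Cdk\ell$ and a union bound over phases, rounds and $B\in\mathcal B$. Set $\tau=C'd\sqrt{kM}\,\ell$ with $C'$ large. With probability at least $1-1/(MT)$, every test satisfies
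$$J(B)/4-\tau\le D(B)\le4J(B)+\tau.\tag{11}$$
Since $J(B^*)=0$, the true subspace always passes. Every candidate that passes has $J(B)\le8\tau$.

### D.4 Full regret bound

Assume (10) and (11), whose failure costs $O(1)$ in expectation. Fix a phase in which at least one round is played. Let $\mathcal P$ be the candidates that pass in its last played round, so $|\mathcal P|\ge|\mathcal B'|/2$.

Evaluate the misfits at that test, and let $\bar J_i$ be the average of $J_i(B)$ over $\mathcal P$. Then $\sum_i\bar J_i\le8\tau$. For $B\in\mathcal P$, let $e=\theta_i-Bw$ attain $J_i(B)$. Tables only grow during a phase, so at every step of the phase
$$\|e\|^2_{V_i}\le J_i(B),\qquad\|e\|_\Lambda^2\le zJ_i(B).$$

Fix such a step and let $\operatorname{lev}_B(x)=\|\Pi_Bx\|^2_{(\Pi_B\Lambda\Pi_B)^+}$. First-order optimality in (5), in the direction of $x^*$, gives
$$\langle x^*,\hat\theta_i\rangle+\lambda\|x^*\|^2_{V_i^{-1}}+\frac1{\gamma|\mathcal B'|}\sum_{B\in\mathcal B'}\operatorname{lev}_B(x^*)\le\mathbb E_p\langle x,\hat\theta_i\rangle+\lambda z+\frac{k+1}\gamma.\tag{12}$$

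For $B\in\mathcal P$, the vector $\theta_i-\hat\theta_i-e$ lies in $\operatorname{span}(B,\hat\theta_i)$. Apply Cauchy–Schwarz and AM–GM separately to this vector and to $e$:
$$\langle x^*,\theta_i-\hat\theta_i\rangle\le\frac{\operatorname{lev}_B(x^*)}{2\gamma}+\gamma\|\theta_i-\hat\theta_i\|_\Lambda^2+\gamma zJ_i(B)+\lambda\|x^*\|^2_{V_i^{-1}}+\frac{J_i(B)}{4\lambda}.$$
Average over $\mathcal P$, use $|\mathcal P|\ge|\mathcal B'|/2$, and combine with (12). Since $\mathbb E_p\langle x,\hat\theta_i-\theta_i\rangle\le1/\gamma+\gamma\|\theta_i-\hat\theta_i\|^2_\Lambda$, we obtain
$$\mathbb E_p\langle x^*-x,\theta_i\rangle\le\frac{k+2}\gamma+2\gamma\|\theta_i-\hat\theta_i\|^2_\Lambda+\lambda z+\gamma z\bar J_i+\frac{\bar J_i}{4\lambda}.$$

Sum over all steps and the $O(dk\ell)$ phases. By (9) and (10), the regret is
$$\tilde O\Big(\frac{MTk}\gamma+\gamma(d+M)k+\lambda d^2kM+\gamma d^2k\tau+\frac{T\tau}\lambda\Big).$$
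With $\gamma=\sqrt T$ and $\lambda=\sqrt{T\tau/(d^2kM)}$, this becomes
$$\tilde O\Big(\big(Mk+d^{3/2}(kM)^{3/4}+d^3k^{3/2}M^{1/2}\big)\sqrt T\Big).$$
Because $M\ge d^7\ge d^6k$, the first term dominates, and the regret is $\tilde O(Mk\sqrt T)$. ∎
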